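# Sharp Thresholds for the Small and Large $C$ Regimes of the Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carmichael and Marron (2017) proved that the soft margin *support vector machine* (SVM) has the direction of a cropped *mean difference* when its tuning parameter $C$ is below an explicit value $C_{\rm small}$, and equals hard margin SVM above a second value $C_{\rm large}$. This paper locates the values at which the two changes actually occur. For Gaussian classes with a general common covariance, under a non-degeneracy condition, we find both thresholds and their Gumbel fluctuations. In the standard example with $d\gg n$, the ratio of the thresholds is asymptotic to $(1+\sqrt{2n\log n/d})^2$, while $C_{\rm large}/C_{\rm small}\sim n^2/4$. We also improve $C_{\rm small}$ for every dataset, and to the optimal order for sub-Gaussian versions of this example. A main tool is an exact finite sample law for the support vector weights.

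## 1. Introduction

Soft margin SVM moves between two simpler classifiers as $C$ varies. For small $C$ every point of the smaller class receives the same weight. The direction is then the *mean difference* (MD) if the classes are balanced, and a cropped MD otherwise. For large $C$ and separable data, the solution is hard margin SVM. Carmichael and Marron (2017) used the KKT conditions to show that these regimes hold, respectively, below and above
$$C_{\rm small}=\frac{2}{n_+D^2},\qquad C_{\rm large}=\frac2{G^2}.$$
Here $n_+$ is the size of the larger class, $D$ is the largest distance between points of opposite classes, and $G$ is the gap between the convex hulls.

These are sufficient conditions. This paper studies the true endpoints $C_{\rm md}$ and $C_{\rm hm}$ of the two regimes. Theorem 5 strengthens the small $C$ theorem without Gaussian assumptions. The main results, Theorems 6 and 7, give the limit laws of both endpoints for Gaussian classes. They include the intercept and unbalanced classes, and they do not require the dimension to be proportional to the sample size.

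### 1.1 Motivating Example

Take two Gaussian classes of size $n/2$ in $\mathbb R^d$, with identity covariance and means a bounded distance apart. Let $n\to\infty$ and $d/n\to\infty$, and put $\vartheta=\sqrt{2n\log n/d}$. Section 5 gives the following asymptotic equivalents.

| | Earlier bound | True threshold |
|---|---|---|
| End of the MD regime | $2/(nd)$ | $1/\{d(1+\vartheta)\}$ |
| Start of the hard margin regime | $n/(2d)$ | $(1+\vartheta)/d$ |
| Ratio | $n^2/4$ | $(1+\vartheta)^2$ |

Three features stand out.

1. Each earlier bound misses by a factor of order at least $n/\sqrt{\log n}$.
2. When $d\gg n\log n$, the whole passage from the MD to hard margin SVM happens while $C$ changes by a factor $1+o(1)$.
3. If instead $d/n$ tends to a constant greater than one, the true ratio has order $\log n$.

### 1.2 Related Literature

Hastie et al. (2004) compute the first breakpoint of the SVM path from the data, using a quadratic program in the unbalanced case. Formula (4) below is a form of their calculation. Keerthi and Lin (2003) study extreme values of $C$, and Lin (2001) discusses the exact penalty property behind the large $C$ regime. We use the reduced convex hulls of Bennett and Bredensteiner (2000) and Crisp and Burges (2000). These papers do not determine the size of the thresholds for random data.

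Huang (2017), Montanari et al. (2019) and Kammoun and Alouini (2020) give limits for the margin and test error when $d$ is proportional to $n$. Our equations (2) are of the same kind as theirs. Nakayama et al. (2017) let $d\to\infty$ with $n$ fixed. The thresholds depend on the most extreme of a growing number of observations, which these analyses do not control.

The closest extreme value results are those of Hsu et al. (2021) and Ardeshir et al. (2021). They ask when the *smallest* weight of hard margin SVM without intercept is positive, and the latter paper finds the transition $d\sim2n\log n$ for isotropic Gaussian data. The threshold $C_{\rm hm}$ is the *largest* weight, and we treat it also when most points are not support vectors and SVM has no closed form. To our knowledge, no limit law for either threshold was known.

The proofs borrow the following ideas.

- We use the inequality of Gordon (1988) as developed by Stojnic (2013) and Thrampoulidis et al. (2014), and localize the optimizer in the manner of Miolane and Montanari (2021).
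- Rotating a Gaussian sample across observations is classical; see Baryshnikov and Vitale (1994).
- Chatterjee (2017) studied the uniform law on the intersection of a simplex and a sphere through a local limit theorem, and bounded its maximum. Lemma 9 follows that approach.
- Theorem 5(c) uses a stability argument like that of Bousquet and Elisseeff (2002).

## 2. Setup and Notation

The data are $x_i\in\mathbb R^d$ with labels $y_i=\pm1$. The classes $I_\pm$ have sizes $n_+\ge n_-$, and $n=n_++n_-$. The MD is $\Delta=\bar x_+-\bar x_-$. Throughout, $Z$ is standard normal, $\bar\Phi(t)=P(Z>t)$, $t^+=\max(t,0)$ and $\psi(t)=E(Z-t)^+$.

### 2.1 Cropped Mean Difference

Put $c_0=1/n_-$. For a *cap* $c\in[c_0,\infty]$, let
$$\Lambda_c=\Big\{\lambda:\ 0\le\lambda_i\le c,\ \sum_{I_+}\lambda_i=\sum_{I_-}\lambda_i=1\Big\},\qquad v(\lambda)=\sum_iy_i\lambda_ix_i .$$
Let $v_c$ be the shortest vector in $v(\Lambda_c)$. Weights $\lambda\in\Lambda_c$ attain it if and only if
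$$\lambda\text{ minimizes the linear function }\lambda'\mapsto v(\lambda)^Tv(\lambda')\text{ on }\Lambda_c. \tag{1}$$
The *cropped MD* is $v_{c_0}$. It equals $\Delta$ for balanced classes, and always $\|v_{c_0}\|\le\|\Delta\|\le D$. At the other end, $\|v_\infty\|=G$.

### 2.2 Support Vector Machine

With $f(x)=w^Tx+b$, soft margin SVM minimizes $\frac12\|w\|^2+C\sum_i(1-y_if(x_i))^+$. Its dual weights are $\alpha_i\in[0,C]$. A *slack vector* is a point with $y_if(x_i)<1$.

**Definition 1.** $C_{\rm md}$ is the supremum of those $C$ for which some optimal $\alpha$ has $\alpha_i=C$ for all $i\in I_-$. For separable data, $C_{\rm hm}$ is the least $C$ at which hard margin SVM solves the soft margin problem.

### 2.3 Gaussian Classes

In the *Gaussian model* the classes are independent samples from $N(\mu_\pm,\Sigma)$, with $\Sigma$ positive definite, and we condition on the two sample means. The residuals are independent of these means. Thus $\Delta$ is an arbitrary fixed vector, and unconditional statements follow by averaging over it. Write $\|v\|_\Sigma^2=v^T\Sigma v$.

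Limits are taken as $n\to\infty$, with $d,\Sigma,\Delta$ depending on $n$. We assume $n_-/n_+\ge\varepsilon$ for a fixed $\varepsilon>0$, on which implicit constants may depend. We write $X\prec Y$, or $X=O_\prec(Y)$, if $P(|X|>n^\iota Y)\to0$ for every $\iota>0$. "With high probability" (w.h.p.) means with probability tending to one.

Given a cap $c$ and $\tau>0$, define $a_j$ for $j=\pm$ by
$$\ell_j=\min\{c,(a_j+\tau Z)^+\},\qquad E\ell_j=1/n_j .$$
When $c=c_0$ we take $\ell_-\equiv c_0$, and we use this case only for unbalanced classes. Put
$$m=\sum_jn_jP(0<\ell_j<c),\qquad r^2=\sum_jn_j\operatorname{Var}\ell_j .$$
For $\kappa>0$, let $R=(I+\kappa\Sigma)^{-1}$ and
$$s^2=\Delta^T\Sigma R^2\Delta+r^2\operatorname{tr}\Sigma^2R^2,\qquad \Gamma^2=\Delta^TR^2\Delta+r^2\operatorname{tr}\Sigma R^2 .$$

**Definition 2.** A *solution at cap $c$* is a pair $(\kappa,\tau)$ with
$$\kappa\operatorname{tr}\Sigma R=m,\qquad \kappa s=\tau m. \tag{2}$$
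A sequence of solutions is *regular* if
$$\varrho:=\frac{\kappa\Delta^T\Sigma R^3\Delta+r^2\operatorname{tr}\Sigma R^2}{\kappa s^2}\ge n^{-o(1)}. \tag{3}$$

One may read $\ell_j$ as a typical weight and $m$ as the predicted number of points on the margin. Regular solutions exist for every $\Delta\ne0$ once $\operatorname{tr}\Sigma\ge(1+\varepsilon)n\|\Sigma\|$. Section 5 proves this and gives other cases.

## 3. The Exact Law of the Support Vector Weights

This section shows that, given two summary statistics per class, the weights of the margin points are uniformly distributed. The result holds for all $n$, $d$, $\Sigma$ and $\Delta$.

**Theorem 3.** In the Gaussian model, fix a cap $c$ and numbers $t_\pm\ge0$. On the event $v_c\neq0$, let $\lambda$ be the optimal weights and $M_j=\{i\in I_j:t_j<\lambda_i<c\}$. Condition on $v_c$, the sets $M_\pm$, the weights outside them, and the sums $\sum_{M_j}\lambda_i$ and $\sum_{M_j}\lambda_i^2$.

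Then $\lambda_{M_+}$ and $\lambda_{M_-}$ are independent. Each is uniform on the sphere determined by its two sums, restricted to $(t_j,c)^{M_j}$.

### 3.1 Proofs for the Exact Law

**Lemma 4.** Almost surely, the optimal weights are unique whenever $v_c\ne0$.

*Proof.* By (1), each class has a level $q_j$ such that the weights of points off the hyperplane $v_c^Tx=q_j$ are forced to be $0$ or $c$. In each class, subtract one point of this hyperplane from its other points. Two distinct optimizers would give a linear relation among these differences.

For fixed index sets the differences have a joint density. So almost surely, for all choices of index sets, any $d$ or fewer of them are linearly independent. Our differences lie in $v_c^\perp$. Hence there are at most $d-1$ of them, and they are independent. ∎

*Proof of Theorem 3.* Fix sets $S_\pm$. Let $\mathcal E=\{v_c\ne0,\ M_\pm=S_\pm\}$ and $K=\{\lambda:t_j<\lambda_i<c\text{ for }i\in S_j,\ j=\pm\}$. Let $O$ act on each block $S_j$ by an orthogonal matrix fixing the vector of ones, and as the identity elsewhere. The data matrices $X$ and $OX$ have the same law.

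Suppose $X\in\mathcal E$ and $O\lambda\in K$. The weights $O\lambda$ are feasible, and with data $OX$ they produce the same vector $v_c$. The scores $v_c^Tx_i$ are constant on each $S_j$, so $O$ leaves them unchanged. By (1) and Lemma 4, $O\lambda$ is the optimizer for $OX$. All the conditioning variables are also unchanged.

The same holds for $O^{-1}$. So for any $\phi\ge0$ and any function $F\ge0$ of the conditioning variables,
$$E\big[F1_{\mathcal E}\,\phi(\lambda)1_K(O\lambda)\big]=E\big[F1_{\mathcal E}\,\phi(O^{-1}\lambda)1_K(O^{-1}\lambda)\big].$$
Average over Haar measure. If $\sigma$ is the product of the uniform laws on the two spheres, this gives
$$E[F1_{\mathcal E}\,\phi(\lambda)\sigma(K)]=E\Big[F1_{\mathcal E}\int_K\phi\,d\sigma\Big].$$
On $\mathcal E$ the open set $K$ contains $\lambda$, so $\sigma(K)>0$. Replacing $F$ by $F/\sigma(K)$ finishes the proof. ∎

## 4. Sharp Small and Large $C$ Regimes

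We first state the three threshold theorems. The KKT conditions and the proofs follow.

**Theorem 5.** Let $v=v_{c_0}$, and let $q$ be the $n_-$-th smallest of the scores $v^Tx_i$, $i\in I_+$.

(a) For every dataset, with $2/0=\infty$,
$$C_{\rm md}=\frac2{n_-W},\qquad W=q-\min_{i\in I_-}v^Tx_i. \tag{4}$$
For $C<C_{\rm md}$, the pair $w=n_-Cv$, $b=1-n_-Cq$ is optimal, and it makes every point of the smaller class a slack vector.

(b) For every dataset with $\Delta\neq0$,
$$C_{\rm md}\ge\frac{2}{n_-\|\Delta\|D}=\frac{n_+}{n_-}\cdot\frac D{\|\Delta\|}\cdot C_{\rm small}.$$
Equality is attained for all class sizes.

(c) Suppose the vectors $e_i=x_i-\mu_{y_i}$ are independent, with $P(|u^Te_i|>\sigma t\|u\|)\le2e^{-t^2/2}$ for all $u$ and $t>0$. Put $e_{\max}=\max_i\|e_i\|$ and $t=2\sqrt{\log n}$. With probability at least $1-2/n$,
$$\frac2{C_{\rm md}}\le n_-\|\Delta\|\big(\|\mu_+-\mu_-\|+3\sigma t\big)+3e_{\max}(e_{\max}+\sigma t).$$

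In the motivating example, part (c) gives $C_{\rm md}\gtrsim1/(d+\sqrt{nd\log n})$ w.h.p. This is the correct order, and the bound remains valid for independent centered sub-Gaussian coordinates.

Let $\mathcal G,\mathcal G'$ be independent with distribution function $\exp(-e^{-x})$, and let $z^*=\bar\Phi^{-1}(1/n_-)$.

**Theorem 6 (small $C$).** Consider the Gaussian model.

(a) If the classes are balanced, then for any $\Sigma$ and any $\Delta\ne0$,
$$\sqrt{2\log n}\left(\frac{2/(n_-C_{\rm md})-\|\Delta\|^2}{\|\Delta\|_\Sigma}-2z^*\right)\Rightarrow\mathcal G+\mathcal G'.$$

(b) Suppose $n_-/n_+\le1-\varepsilon$ and $(\kappa,\tau)$ is a regular solution at cap $c_0$. With $U=(c_0-a_+)/\tau$,
$$\sqrt{2\log n}\left(\frac{2/(n_-C_{\rm md})-\Gamma^2}{s}-\frac{n_+}{n_-}\psi(U)-z^*\right)\Rightarrow\mathcal G .$$
For $C\le C_{\rm md}$, the cosine of the angle between SVM and the MD is $\Delta^TR\Delta/(\Gamma\|\Delta\|)+o_P(1)$.

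**Theorem 7 (large $C$).** In the Gaussian model, suppose $(\kappa,\tau)$ is a regular solution at cap $\infty$ with $m\ge n^\varepsilon$. Define $\lambda^*$ by
$$\sum_jn_j\bar\Phi\big((\lambda^*-a_j)/\tau\big)=1 .$$
Then the data are separable w.h.p., $G/\Gamma\to1$ in probability, and
$$\frac{\sqrt{2\log n}}\tau\left(\frac{C_{\rm hm}}{C_{\rm large}}-\lambda^*\right)\Rightarrow\mathcal G .$$

Call the setting of Theorem 6(b) *case S*, and put $\omega=n^{-1/2}$ there. Call the setting of Theorem 7 *case H*, and put $\omega=m^{-1/2}$. Both proofs use the following estimates, which are proved in Appendix A.

**Proposition 8.** In both cases $\kappa s^2\prec\min(s,\Gamma^2)$, and $v=v_c$ satisfies
$$\|v\|^2-\Gamma^2\prec\omega\kappa s^2,\qquad \|v\|_\Sigma-s\prec\sqrt\omega\,s,\qquad \Delta^Tv-\Delta^TR\Delta\prec\sqrt\omega\,\Gamma\|\Delta\|. \tag{5}$$
In case S,
$$S:=c_0\sum_{I_+}(q-v^Tx_i)^+=s\,\frac{n_+}{n_-}\psi(U)+O_\prec(\sqrt\omega\,s). \tag{6}$$
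In case H, let $\lambda^\circ_i$ be independent copies of $\ell_{y_i}$. If a deterministic set contains w.h.p. the ball of radius $\omega^{2/5}r$ about $\lambda^\circ$, then it contains the optimal weights w.h.p.

### 4.1 KKT Conditions

The pair $(w,b)$ and the weights $\alpha\in[0,C]^n$ are optimal exactly when
$$w=\sum_iy_i\alpha_ix_i,\qquad\sum_iy_i\alpha_i=0,$$
$$\alpha_i>0\implies y_if(x_i)\le1,\qquad\alpha_i<C\implies y_if(x_i)\ge1 .$$
The hard margin dual weights are $2\lambda/G^2$, where $\lambda$ is optimal at cap $\infty$. So the hard margin solution satisfies the conditions above exactly when some such weights are all at most $C$. When $\lambda$ is unique, this gives
$$C_{\rm hm}=C_{\rm large}\max_i\lambda_i. \tag{7}$$

### 4.2 Proofs for the Small $C$ Regime

*Proof of Theorem 5.* (a) Suppose $\alpha_i=C$ on $I_-$. Then $\alpha=n_-C\lambda$ with $\lambda\in\Lambda_{c_0}$. The KKT conditions imply (1), so $w=n_-Cv$. At least $n_-$ positive points have $\alpha_i>0$, so $n_-Cq+b\le1$. Every negative point has $f(x_i)\ge-1$. Subtracting gives $n_-CW\le2$.

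Conversely, by (1), an optimal $\lambda$ gives weight $c_0$ to positive points with score below $q$, and weight zero to those with score above $q$. If $n_-CW\le2$, then $\alpha=n_-C\lambda$ and $b=1-n_-Cq$ satisfy the KKT conditions. If the inequality is strict, every negative point is slack.

(b) We have $W\le\|v\|D\le\|\Delta\|D$. Equality holds when each class sits at a single point.

(c) Fix $i$. Let $v'$ and $\lambda'$ be the cropped MD and its weights after $x_i$ is replaced by $\mu_{y_i}$. Applying (1) to both datasets gives
$$v^T(v'+y_i\lambda_i'e_i-v)\ge0,\qquad v'^T(v-y_i\lambda_ie_i-v')\ge0 .$$
Adding these, $\|v-v'\|^2\le c_0\|e_i\|\,\|v-v'\|+c_0|e_i^Tv'|$. Hence $\|v-v'\|\le c_0\|e_i\|+(c_0|e_i^Tv'|)^{1/2}$, and
$$|e_i^Tv|\le\tfrac32\big(|e_i^Tv'|+c_0\|e_i\|^2\big).$$
The vector $v'$ is independent of $e_i$, and $\|v'\|\le\|\Delta\|+c_0e_{\max}$. With probability at least $1-2/n$, we have $|e_i^Tv'|\le\sigma t\|v'\|$ for every $i$. Now use $W\le\|\Delta\|\,\|\mu_+-\mu_-\|+2\max_i|e_i^Tv|$. ∎

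*Proof of Theorem 6.* Let $\mathcal M=\max_{i\le n_-}(Z_i-\bar Z)$ for independent standard normals $Z_i$. Classically, $\sqrt{2\log n}\,(\mathcal M-z^*)\Rightarrow\mathcal G$.

In the balanced case $v=\Delta$, and $q$ is the largest positive score. Thus $W=\|\Delta\|^2+\|\Delta\|_\Sigma(\mathcal M+\mathcal M')$ in law, where $\mathcal M'$ is an independent copy of $\mathcal M$. This proves (a).

In the unbalanced case $\sum_{I_+}\lambda_iv^Tx_i=q-S$, so
$$W=\|v\|^2+S+\max_{i\in I_-}v^T(\bar x_--x_i).$$
The vector $v$ depends only on $\Delta$ and the positive residuals. Hence the last term is $\|v\|_\Sigma$ times a variable distributed as $\mathcal M$. By (5) and (6),
$$\frac{W-\Gamma^2}{s}=\frac{n_+}{n_-}\psi(U)+\mathcal M+O_\prec(n^{-1/4}).$$
This gives the limit law. The angle follows from (5). ∎

### 4.3 Proofs for the Large $C$ Regime

Proposition 8 alone cannot control $\max_i\lambda_i$, since a single weight can change a great deal within its ball. Theorem 3 supplies the missing information through the next lemma, which is proved in Appendix B.

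For $p\in[\frac12,2]\times[0,1]$, let $P_p$ be the law on $(0,\infty)$ with density proportional to $\exp(-p_1y-p_2y^2)$.

**Lemma 9.** Let $N\to\infty$, with $p$ and $y$ depending on $N$ so that $NP_p(Y>y)\to\mu\in(0,\infty)$. Let $(Y_i)$ be uniform on
$$\Big\{(Y_i)\in(0,\infty)^N:\ \sum_iY_i=NE_pY,\ \sum_iY_i^2=NE_pY^2\Big\}.$$
Then $P(\max_iY_i\le y)\to e^{-\mu}$.

*Proof of Theorem 7.* The claims about $G$ follow from (5). By (7), it remains to study $\max_i\lambda_i$.

*Step 1: three statistics per class.* Fix a class $j$, and put
$$L=-a_j/\tau,\qquad L_1=\max(L,1),\qquad T=L_1+1/L_1,\qquad t_j=a_j+\tau T>0 .$$
Lemma 12 in Appendix A gives $2\le T\lesssim\sqrt{\log n}$ and $n_j\bar\Phi(T)\asymp m$. For any weight vector define
$$Y_i=T(\lambda_i-t_j)/\tau,\qquad N_k=\sum_{i\in I_j}Y_i^k1\{Y_i>0\}\quad(k=0,1,2).$$
Let $p^\circ=(1,1/(2T^2))$. We claim that w.h.p. the optimal weights satisfy
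$$\big|N_k-n_j\bar\Phi(T)E_{p^\circ}Y^k\big|\le\omega^{1/5}m\qquad(k=0,1,2). \tag{8}$$

For $\lambda^\circ$, each $Y^\circ_i$ is positive with probability $\bar\Phi(T)$, and then has law $P_{p^\circ}$. So Chebyshev's inequality bounds the left side of (8) by $O_\prec(\omega m)$. The only atom of $Y_i^\circ$ is at or below $-1$, and its density near zero is $O(\bar\Phi(T))$. Thus only $O_\prec(\omega^{1/4}m)$ indices have $|Y_i^\circ|\le\omega^{1/4}$.

On the ball of Proposition 8 we have $\|Y-Y^\circ\|\prec\omega^{2/5}\sqrt m$, because $r^2\le\tau^2m$ (Appendix A). So the signs of $Y$ and $Y^\circ$ differ in $O_\prec(\omega^{1/4}m+\omega^{3/10}m)$ places. By Cauchy–Schwarz, $N_1$ and $N_2$ change by $O_\prec(\omega^{2/5}m)$. Hence w.h.p. (8) holds on the whole ball, and the claim follows.

*Step 2: matching the moments.* The map $p\mapsto E_p(Y,Y^2)$ is minus the gradient of the log normalizing constant, whose Hessian is uniformly positive definite on the parameter box. The point $p^\circ$ is at distance $\gtrsim1/\log n$ from the boundary of the box. So under (8) there is a $p$ with
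$$\|p-p^\circ\|\lesssim\omega^{1/5},\qquad E_p(Y,Y^2)=(N_1,N_2)/N_0 .$$
The densities of $P_p$ and $P_{p^\circ}$ have ratio $1+o(1)$ on $(0,\log^2n)$, and both laws put mass $o(1/n)$ beyond this interval.

*Step 3: the maximum.* Suppose $n_j\bar\Phi((\zeta_n-a_j)/\tau)\to\mu_j\in(0,\infty)$. With $y=T(\zeta_n-t_j)/\tau$, Step 2 and (8) give $N_0P_p(Y>y)\to\mu_j$. Condition as in Theorem 3. By Lemma 9, the conditional probability that $\max_{I_j}\lambda_i\le\zeta_n$ tends in probability to $e^{-\mu_j}$. Monotonicity extends this to $\mu_j=0$. The classes are conditionally independent, so
$$P(\max_i\lambda_i\le\zeta_n)\to e^{-\mu_+-\mu_-}.$$

Take $\zeta_n=\lambda^*+\tau x/\sqrt{2\log n}$. A term $n_j\bar\Phi((\lambda^*-a_j)/\tau)$ that is at least $1/\log n$ has argument $\sim\sqrt{2\log n}$, so the shift multiplies it by $e^{-x}+o(1)$. Smaller terms remain $o(1)$. Hence $\mu_++\mu_-=e^{-x}$ along every subsequence on which the limits exist, which proves the theorem. ∎

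## 5. Summary of the Regimes

This section verifies regularity and turns the theorems into explicit formulas.

**Proposition 10.** Let $\Delta\ne0$, and let the cap be $c_0$ or $\infty$. If $d\ge n$, a solution of (2) exists. If $\pi:=n\|\Sigma\|/\operatorname{tr}\Sigma\le1/(1+\varepsilon)$, then every solution is regular, and
$$s\asymp\|\Delta\|_\Sigma,\qquad\tau\asymp\|\Delta\|_\Sigma/\operatorname{tr}\Sigma,\qquad\Gamma\asymp\|\Delta\| .$$
These are asymptotic equivalences if $\pi\to0$.

*Proof.* Since $0<m<n\le d$, the first equation of (2) determines $\kappa$ continuously from $\tau$. As $\tau\to0$, $m$ and hence $\kappa s$ stay bounded below, so $\kappa s>\tau m$. As $\tau\to\infty$, both $m$ and $\kappa$ tend to zero. Since $r^2\le\tau^2m$, we then have $s=o(\tau)$, while $\tau m/\kappa\sim\tau\operatorname{tr}\Sigma$. So a solution exists.

For the second claim, $n\ge m\ge\kappa\operatorname{tr}\Sigma/(1+\kappa\|\Sigma\|)$ gives $\|\kappa\Sigma R\|\le\pi$. Hence $(1-\pi)I\preceq R\preceq I$, and $\varrho\ge1-\pi$. Equations (2) and $r^2\le\tau^2m$ give
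$$s=\tau\operatorname{tr}\Sigma R,\qquad r^2\operatorname{tr}\Sigma^2R^2\le\pi s^2,\qquad r^2\operatorname{tr}\Sigma R^2\le\kappa s^2\le\frac{\pi\|\Delta\|^2}{(1-\pi)^2}.$$
The estimates follow. ∎

Regularity holds more widely. We always have $\varrho\ge1/(1+\kappa\|\Sigma\|)$, which needs no lower bound on $d$. In case H, Lemma 12 gives
$$\varrho\gtrsim\frac{\operatorname{tr}\Sigma R^2}{\operatorname{tr}\Sigma R\,\log n}.$$
So Theorem 7 also allows up to $m/2$ arbitrarily large spikes on top of a spectrum with $\pi\le1/(1+\varepsilon)$. The remaining eigenvalues then supply at least half of $\operatorname{tr}\Sigma R$, and $R\succeq1-\pi$ on their span.

**Corollary 11.** In the Gaussian model, suppose $\pi\le1/(1+\varepsilon)$ and $0<\|\Delta\|_\Sigma\lesssim\operatorname{tr}\Sigma/n$. Put $k=2$ if the classes are balanced, and $k=1$ if $n_-/n_+\le1-\varepsilon$. Then w.h.p.
$$C_{\rm md}\asymp\frac{2/n_-}{\|\Delta\|^2+k\|\Delta\|_\Sigma\sqrt{2\log n}},\qquad C_{\rm hm}\asymp\frac2{\|\Delta\|^2}\left(\frac1{n_-}+\frac{\|\Delta\|_\Sigma\sqrt{2\log n}}{\operatorname{tr}\Sigma}\right).$$
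If $\pi\to0$, the ratio of the two sides of each formula tends to one in probability.

*Proof.* In case S, Lemma 12 gives $\psi(U)=O(1)$. At cap $\infty$ we have $\tau\lesssim1/n$, so $\psi(-a_j/\tau)=1/(\tau n_j)\gtrsim1$. Thus $m\asymp n$ and $a_j=1/n_j-O(\tau)$. Since $a_-\ge a_+$,
$$\lambda^*=1/n_-+(1+o(1))\,\tau\sqrt{2\log n}.$$
Now apply Theorems 6 and 7 with Proposition 10. ∎

In the motivating example, $G^2\sim\|\Delta\|^2\sim4d/n$ and $D^2\sim2d$, which gives the table in Section 1.1.

## 6. Applications to Tuning

The SVM direction can change only on $[C_{\rm md},C_{\rm hm}]$. In the motivating example, a geometric grid with fixed ratio covers this interval with $O(\log\log n)$ points, compared with order $\log n$ points for $[C_{\rm small},C_{\rm large}]$. When $d\gg n\log n$, such a grid eventually has at most one point in the interval.

The results also locate the *margin bounce* of Carmichael and Marron (2017). For $C\le C_{\rm md}$ and the intercept of Theorem 5, the smallest decision value in the smaller class is $1-2C/C_{\rm md}$. That class is therefore entirely misclassified exactly when $C<C_{\rm md}/2$, and Theorem 6 gives the law of this point.

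## 7. Discussion

The limit laws are proved for Gaussian classes of comparable size with a common covariance. Theorem 6 does not cover $n_+>n_-$ with $n_+/n_-\to1$, although Theorem 5 does. Theorem 7 requires polynomially many predicted support vectors. We do not know whether the Gumbel limits extend to non-Gaussian coordinates, where the exact symmetry of Theorem 3 is lost.

## Appendix A. Proof of Proposition 8

In case S the negative weights are fixed. Sums over $j$ then contain only $j=+$, and $c$ denotes the cap on the positive class. Write $\lambda_i=1/n_{y_i}+\beta_i$, and let $B$ be the set of feasible $\beta$. Put
$$\tilde\ell_j=\ell_j-\frac1{n_j},\qquad z_j=\frac{1/n_j-a_j}\tau,\qquad\eta=\tau m,\qquad\theta=\frac{r^2}{\tau\eta},$$
$$\chi=\operatorname{tr}\Sigma R,\qquad Q=\kappa s^2,\qquad\gamma=\frac{\Delta^T\Sigma R^2\Delta}{s^2}.$$
Stein's identity gives $\eta=\sum_jn_jEZ\tilde\ell_j$. The Gaussian Poincaré inequality gives $r^2\le\tau^2m$, that is, $\theta\le1$.

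By (2), $s=\tau\chi$, $Q=\eta s$ and $r^2\chi=\theta Q$. Since $R=R^2+\kappa\Sigma R^2$,
$$\Gamma^2+Q=\Delta^TR\Delta+r^2\chi,\qquad\varrho_2:=\frac{r^2\operatorname{tr}\Sigma R^2}{Q}=\theta-1+\gamma. \tag{9}$$
Consequently $\varrho\le\gamma+\varrho_2\le2\gamma$. Also $\varrho Q\le\Gamma^2$. Together with the bound $\eta\prec1$ below, this gives $Q\prec\min(s,\Gamma^2)$.

### A.1 Scalar Estimates

**Lemma 12.** The following hold, also after $\tau$ and $c$ are multiplied by $1+o(1)$. Such a change preserves the orders of $r$, $\eta$ and $\theta$.

(i) We have $z_j\prec1$, $\eta\prec1$, $r\prec\omega\eta$, and
$$\sum_jn_jE\tilde\ell_j^4\prec\omega^2r^4,\qquad\sum_jn_jEZ^2\tilde\ell_j^2\prec\omega^2\eta^2 .$$

(ii) In case H, with $L_j=-a_j/\tau$, we have $\bar\Phi(L_j)\asymp m/n$, $L_j^+\lesssim\sqrt{\log n}$ and $\theta\gtrsim1/\log n$. In case S, $U\ge\varepsilon c/(2\tau)-O(1)$, and either $\theta\gtrsim1$ or $\max_B\|\beta\|\lesssim r$.

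(iii) We have $dr^2/d\tau=2\tau\,d\eta/d\tau$ and $\theta^2\prec d\log r/d\log\tau\le1$.

*Proof.* Let $\mathcal I_j$ be the event $0<\ell_j<c$.

*Case S.* Put $\sigma=\min(\tau,c)$. The variable $\tilde\ell_+$ is $\tau(Z-z_+)$ clipped to $[-1/n_+,\,c-1/n_+]$. It has the sign of $Z-z_+$, and
$$\tfrac\varepsilon2\sigma\min(1,|Z-z_+|)\le|\tilde\ell_+|\le\sigma\max(1,|Z-z_+|).$$
Its mean is zero, which forces $z_+=O(1)$. Therefore
$$\eta=n_+E(Z-z_+)\tilde\ell_+\asymp n\sigma,\qquad r^2\asymp n\sigma^2,\qquad P(\mathcal I_+)\asymp\theta\asymp\sigma/\tau,$$
and (i) follows. For (ii), use $U=z_++(c-1/n_+)/\tau$ and $\|\beta\|^2\le c$. The event $\mathcal I_+$ is an interval of values of $Z$ extending at least $\varepsilon\sigma/(2\tau)$ on each side of $z_+$. So $\operatorname{Var}(Z\mid\mathcal I_+)\gtrsim\theta^2$.

*Case H.* Here $\ell_j=\tau(Z-L_j)^+$ and $\tau n_j\psi(L_j)=1$. We use the standard estimates
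$$E\big((Z-L)^+\big)^k\asymp\frac{\bar\Phi(L)}{(1+L)^k}\quad(L\ge0),\qquad\operatorname{Var}(Z\mid Z>L)\asymp\frac1{(1+L^+)^2}.$$
Since $L_-\le L_+$ and $\psi(L_+)\ge\varepsilon\psi(L_-)$, they give $\bar\Phi(L_+)\asymp\bar\Phi(L_-)\asymp m/n$. Hence $L_j^+\lesssim\sqrt{\log n}$, $\operatorname{Var}(Z\mid\mathcal I_j)\gtrsim1/\log n$ and $r^2\gtrsim\tau^2m/\log n$.

Next, $z_j=E\max(Z,L_j)$ and $\eta=\sum_j\bar\Phi(L_j)/\psi(L_j)$ are both $O(\sqrt{\log n})$. Finally, $E\tilde\ell_j^4\lesssim\tau^4\bar\Phi(L_j)$ and $EZ^2\tilde\ell_j^2\prec\tau^2\bar\Phi(L_j)$. For $L_j\le0$ these two bounds follow from $|\tilde\ell_j|\le\tau|Z-z_j|$. This proves (i) and (ii).

*Part (iii).* Differentiating the constraint on the mean gives $\partial_\tau\ell_j=1_{\mathcal I_j}(Z-E[Z\mid\mathcal I_j])$. With $\nu=\sum_jn_jP(\mathcal I_j)\operatorname{Var}(Z\mid\mathcal I_j)$, we get
$$d\eta/d\tau=\nu,\qquad dr^2/d\tau=2\tau\nu .$$
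Since $\tau^2\nu\le r^2\le\tau^2m$, the derivative $d\log r/d\log\tau$ lies in $[\nu/m,1]$, and $d\log\eta/d\log\tau$ lies in $[0,1]$. This proves (iii) and the stability under changes of $\tau$. ∎

Let $h\in\mathbb R^n$ be standard Gaussian. Let $\lambda^\circ_i$ and $\beta_i^\circ$ be $\ell_{y_i}$ and $\tilde\ell_{y_i}$ evaluated at $Z=h_i$.

**Lemma 13.** There is a $\beta^*\in B$, depending only on $h$, such that both $\beta=\beta^\circ$ and $\beta=\beta^*$ satisfy
$$\|\beta\|=r(1+O_\prec(\omega)),\qquad h^T\beta=\eta(1+O_\prec(\omega)).$$
Moreover, uniformly over $\beta\in B$,
$$2\tau h^T(\beta-\beta^\circ)\le\|\beta\|^2-\|\beta^\circ\|^2-\|\beta-\beta^\circ\|^2+O_\prec(\omega\tau\eta). \tag{10}$$

*Proof.* The estimates for $\beta^\circ$ follow from Lemma 12(i) and Chebyshev's inequality. So does the bound $\delta_j:=\sum_{I_j}\beta_i^\circ\prec r\prec\omega$.

To restore the class sums, divide $\lambda^\circ_{I_j}$ by $1+\delta_j$ if $c=\infty$ or $\delta_j\ge0$. Otherwise move it linearly toward the constant vector $c$. The correction has $\ell^1$ norm $|\delta_j|\prec\omega\eta$ and Euclidean norm $O_\prec(|\delta_j|(r+n^{-1/2}))\prec\omega r$. Since $\|h\|_\infty\prec1$, this gives $\beta^*$.

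Clipping is a projection, so $(a_{y_i}+\tau h_i-\lambda_i^\circ)(\lambda_i-\lambda_i^\circ)\le0$ for feasible $\lambda$. Summing gives
$$(\tau h-\beta^\circ)^T(\beta-\beta^\circ)\le-\tau\sum_jz_j\delta_j\prec\omega\tau\eta,$$
which is (10). ∎

### A.2 Gaussian Comparison

For a standard Gaussian $n\times d$ matrix $\mathbf Z$, we may write $v(\lambda)=\Delta+\Sigma^{1/2}\mathbf Z^T\beta$. The optimizer $(\hat\beta,\hat v)$ is a saddle point of
$$\Psi(\beta,v)=v^T\Delta+\beta^T\mathbf Z\Sigma^{1/2}v-\tfrac12\|v\|^2,$$
with value $V=\frac12\|\hat v\|^2$. For a standard Gaussian $g\in\mathbb R^d$ independent of $h$, let
$$A(\beta,v)=v^T\xi_\beta-\|v\|_\Sigma\,h^T\beta-\tfrac12\|v\|^2,\qquad\xi_\beta=\Delta+\|\beta\|\Sigma^{1/2}g .$$

Gordon's inequality (Thrampoulidis et al., 2014, Theorem II.1(i)) states that, over compact sets,
$$P(\min_\beta\max_v\Psi<t)\le2P(\min_\beta\max_vA\le t).$$
Negating the objective and exchanging the roles of the variables gives
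$$P(\max_v\min_\beta\Psi>t)\le2P(\max_v\min_\beta A\ge t).$$
Both hold after the same deterministic continuous function is added to $\Psi$ and $A$. Exhausting $\mathbb R^d$ by balls yields two rules.

- **(R1)** Let $F$ be deterministic and continuous. If w.h.p. $\min_BA(\cdot,v)<F(v)$ for all $v$, then w.h.p. $\min_B\Psi(\cdot,v)\le F(v)$ for all $v$.
- **(R2)** Let $K$ be deterministic and compact. If w.h.p. $\max_vA(\beta,v)>t$ for all $\beta\in K$, then w.h.p. $\min_K\max_v\Psi\ge t$.

Uniformly in $u=\|\beta\|/r\ge0$,
$$\begin{aligned}\xi_\beta^TR\xi_\beta&=\Delta^TR\Delta+u^2r^2\chi+O_\prec(\omega Q)(1+u^2),\\ \|R\xi_\beta\|_\Sigma^2&=s^2\big[\gamma+(1-\gamma)u^2+O_\prec(\omega)(1+u^2)\big].\end{aligned} \tag{11}$$
Indeed, $g^T\Sigma^{1/2}R\Delta$ and $g^T\Sigma Rg$ have standard deviations at most $s$ and $\sqrt2\,s/r$, and $rs\prec\omega Q$. The forms in the second line carry one more factor $\Sigma R$, whose norm is at most $1/\kappa$.

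### A.3 Completion of the Proof

*Step 1: an upper bound.* Multiply $\kappa,\tau,c$ by deterministic factors $1+o(1)$, and mark the resulting quantities with primes. They need not satisfy (2). Take $\beta^*$ from Lemma 13 for the primed parameters, and put $v^\circ=R'\xi_{\beta^*}$. Since $\xi_{\beta^*}=v^\circ+\kappa'\Sigma v^\circ$, Cauchy–Schwarz gives
$$A(\beta^*,v)\le\tfrac12\|v^\circ\|^2-\tfrac12\|v-v^\circ\|^2+(\kappa'\|v^\circ\|_\Sigma-h^T\beta^*)\|v\|_\Sigma. \tag{12}$$
The proof of (11) applies to the primed parameters. So by (R1), simultaneously for all $v$,
$$\min_{B'}\Psi(\cdot,v)\le\tfrac12\Gamma'^2+(\kappa's'-\eta')\|v\|_\Sigma+O_\prec(\omega Q)(1+\|v\|_\Sigma/s). \tag{13}$$

*Step 2: using regularity.* Let $\zeta=\pm\sqrt\omega$ and keep $c$ fixed. Each of the following two perturbations gives, by Taylor expansion,
$$\tfrac12\Gamma'^2=\tfrac12\Gamma^2-Qy+O(\omega Q),\qquad\kappa's'-\eta'=\eta y+O(\omega\eta).$$

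- Take $\kappa'=\kappa(1+\zeta)$ and $\tau'=\tau$. Put $\varrho_1=(\Delta^T\Sigma R^3\Delta+r^2\operatorname{tr}\Sigma^2R^3)/s^2$. Then $\partial_\kappa\Gamma^2=-2\varrho_1s^2$ and $\partial_\kappa(\kappa s)=\varrho_1s$. The second derivatives are $O(s^2/\kappa)$ and $O(s/\kappa)$. So $y=\varrho_1\zeta$.
- Take $\kappa'=\kappa$ and $\tau'=\tau(1+\zeta)$. Put $e=r'/r-1$. By Lemma 12(iii), $e$ has the sign of $\zeta$, $\theta^2|\zeta|\prec|e|\lesssim|\zeta|$, and $\eta'/\eta=1+\theta e+O(\omega)$. Also $s'/s=1+(1-\gamma)e+O(\omega)$. By (9), $y=-\varrho_2e$.

Now $\varrho\le\varrho_1+\varrho_2$ and $\theta\ge\varrho_2$. So one of the perturbations provides values $y$ of both signs with $|y|\ge n^{-o(1)}\sqrt\omega$. Evaluate (13) at $\hat v$, put $t=\|\hat v\|_\Sigma/s$, and choose the sign that makes $y(t-1)\le0$. Absorbing the part of the error proportional to $|t-1|$, we get
$$V\le\tfrac12\Gamma^2-n^{-o(1)}\sqrt\omega\,Q\,|t-1|+O_\prec(\omega Q). \tag{14}$$

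*Step 3: a lower bound.* For $\beta\in B$ put
$$u=\|\beta\|/r,\qquad\phi=\|R\xi_\beta\|_\Sigma/s,\qquad N=\|\beta-\beta^\circ\|^2/r^2-(u-1)^2 .$$
We have the identity
$$A(\beta,R\xi_\beta)=\tfrac12\xi_\beta^TR\xi_\beta+\tfrac12Q\phi^2-s\phi\,h^T\beta .$$
By (10), $h^T\beta\le\eta[1+\theta(u-1)-\theta N/2+O_\prec(\omega)]$. By (11), w.h.p. $\phi\le2(1+u)$. Combining these with (9) and (11),
$$\frac{A(\beta,R\xi_\beta)-\Gamma^2/2}{Q}\ge\frac{1-\theta}2(\phi-1)^2+\frac\theta2\big[(\phi-u)^2+\phi N\big]-O_\prec(\omega)(1+u^2).$$
The triangle inequality gives $N\ge-O_\prec(\omega)(1+u)$. By (11), $|\phi-u|\ge\gamma|u-1|/3-O_\prec(\omega)(1+u)$. So the right side is at least
$$\frac\theta2\Big[\frac{\gamma^2}{18}(u-1)^2+\phi N^+\Big]-O_\prec(\omega)(1+u^2). \tag{15}$$

Since $\gamma\ge\varrho/2$, Lemma 12(ii) shows that (15) is at least $-O_\prec(\omega)$ on $B$. Rule (R2) gives $V\ge\frac12\Gamma^2-O_\prec(\omega Q)$. With (14), this proves the first two parts of (5).

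For the third part, repeat Step 1 without perturbation and keep the term $-\frac12\|v-v^\circ\|^2$ in (12). We have
$$\Delta^Tv^\circ-\Delta^TR\Delta\prec r\|\Delta\|/\sqrt\kappa\prec\omega\sqrt Q\,\|\Delta\| .$$
So we may subtract $(\Delta^Tv-\Delta^TR\Delta)^2/(4\|\Delta\|^2)$ from the right side of (13). At $\hat v$ this quantity is therefore $O_\prec(\omega Q)$, and $Q\prec\Gamma^2$.

*Step 4: localization in case H.* Suppose $\|\beta-\beta^\circ\|\ge\omega^{2/5}r$. Either $(u-1)^2\ge\omega^{4/5}/2$, or else $N\ge\omega^{4/5}/2$ and $\phi\ge\frac12$. In both cases (15) exceeds $\omega^{9/10}$, w.h.p. and uniformly in $\beta$.

Let $\mathcal O$ be the deterministic set in the proposition. Apply (R2) to the closure of $B\setminus\mathcal O$. W.h.p. the objective there is at least $\frac12\Gamma^2+\omega^{9/10}Q$, which exceeds $V$. Hence $\hat\beta\in\mathcal O$.

*Step 5: the slack in case S.* Keep $\kappa,\tau$ fixed and vary the positive cap. Let $\mathcal I=\mathcal I_+$, $U=(c-a_+)/\tau$ and $H(c)=\frac12r^2-\tau\eta$. Differentiating gives
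$$\partial_c\ell_+=1\{Z>U\}-1_{\mathcal I}\frac{\bar\Phi(U)}{P(\mathcal I)},\qquad\partial_cH=-n_+\tau\psi(U),\qquad0\le\partial_c^2H\le\frac{n_+\bar\Phi(U)}{P(\mathcal I)} .$$
Lemma 12 and its proof then give
$$\chi c^2\partial_c^2H\lesssim s\max(1,c/\tau)\bar\Phi(U)\lesssim s,\qquad|c\,\partial_c\eta|\lesssim1+E[|Z|\mid\mathcal I]\lesssim1,\qquad|c\,\partial_cr^2|\lesssim\tau .$$

Take $c'=c_0(1+\zeta)$ with $\zeta=\pm\sqrt\omega$. Since $\kappa^2\operatorname{tr}\Sigma^2R^2\le m$, these bounds give $\kappa s'-\eta'=O(|\zeta|)$. The first identity in (9) gives
$$\tfrac12\Gamma'^2+(\kappa s'-\eta')s=\tfrac12\Gamma^2+\chi\{H(c')-H(c_0)\}-\tfrac12\kappa(s'-s)^2 .$$
Therefore (13) and (5) imply
$$\min_{B'}\Psi(\cdot,\hat v)\le V-\zeta s\frac{n_+}{n_-}\psi(U)+O_\prec(\omega s).$$
On the other hand, weights with cap $c'$ satisfy $\sum_{I_+}\lambda_i\hat v^Tx_i\ge q-(1+\zeta)S$. So the left side is at least $V-\zeta S$. Using both signs of $\zeta$ proves (6). ∎

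## Appendix B. Proof of Lemma 9

Let $f_N$ be the density of $(\sum Y_i,\sum Y_i^2)$ for $N$ independent draws from $P_p$. Let $\tilde f_N$ be the same density when each draw is conditioned on $Y\le y$. Let $\sigma_u$ be the uniform law on the sphere where the two sums equal $u$.

The product density depends only on the two sums. Polar coordinates about the diagonal therefore give
$$f_N(u)=k_N(u)\,\sigma_u\big((0,\infty)^N\big),\qquad P_p(Y\le y)^N\tilde f_N(u)=k_N(u)\,\sigma_u\big((0,y]^N\big),$$
with the same positive factor $k_N$. For $N\ge3$ these expressions are continuous wherever the sphere has positive radius. So the desired probability is
$$P_p(Y\le y)^N\,\frac{\tilde f_N(u)}{f_N(u)}\qquad\text{at }u=NE_p(Y,Y^2).$$
The first factor tends to $e^{-\mu}$. We show that the ratio tends to one.

Both one-draw densities are nonincreasing on $(0,\infty)$ and bounded by a constant times $e^{-x/2}$. Along subsequences they converge in $L^1$ to a common density. Hence $(Y,Y^2)$ has uniformly bounded moments of each order and a uniformly nonsingular covariance matrix.

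Its characteristic function at $(t_1,t_2)$ is $O(|t_2|^{-1/2})$ by van der Corput's lemma, and $O((1+|t_2|)/|t_1|)$ by integration by parts. It is therefore $O(\|t\|^{-1/4})$, and so uniformly bounded in $L^9$. By this decay and the $L^1$ compactness, its modulus is uniformly bounded away from one outside any neighborhood of the origin.

Fourier inversion now gives the local limit theorem for both triangular arrays. That is, the continuous densities of the sums, centered and divided by $\sqrt N$, are uniformly within $o(1)$ of the corresponding Gaussian densities.

The two covariance matrices differ by $o(1)$. By Hölder's inequality, the one-draw means differ by
$$O\big(E_p[(1+Y^2)1\{Y>y\}]\big)=O(N^{-3/4})=o(N^{-1/2}).$$
Hence $\tilde f_N(u)/f_N(u)\to1$. ∎
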